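# The Accuracy–Dimension Curve of k-Nearest Neighbors and Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what fraction of the distance comparisons in a dataset can be preserved in a given dimension $d$. We focus on the comparisons that define a neighbor list: the $i$-th neighbor of a point is closer to it than the $(i+1)$-st. A random embedding preserves half of them. We show that, for random data, the optimal accuracy follows an all-or-nothing law governed by the *intrinsic dimension*.

- **$k$-NN.** Draw $n$ points from a fixed mixture of densities on $C^2$ manifolds, and let $w(d)$ be the mass of the components of dimension at most $d$. If $k\to\infty$ and $k=o(n^{2/(d+2)})$, then the best accuracy in $d$-dimensional $\ell_2$-space converges to $(1+w(d))/2$.
- **Contrastive learning.** Draw $n$ points from any fixed density on $\mathbb R^D$ and take their complete neighbor lists. The best accuracy in dimension $D-1$ converges to $1/2$, in $\ell_p$ for every integer $p\ge1$ and for $p=\infty$.
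- **High dimension.** Fix $\varepsilon,\eta>0$ and let $D$ be large. Already for $O(D)$ Gaussian points in $\mathbb R^D$, with probability $1-\varepsilon$ every Euclidean embedding of dimension $(1-\eta)D$ has accuracy at most $1/2+\varepsilon$ on the triplets of small constant normalized margin.

Previously, a collapse to accuracy $1/2+\varepsilon$ was known for randomly labeled triplets realizable in $\mathbb R^D$, and for dimension $O(\varepsilon^2D)$.

## 1 Introduction

Choosing an embedding dimension means trading cost against accuracy. Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev [ACFY24] determined the worst-case Euclidean dimension needed for perfect accuracy: it is $\Theta(\sqrt m)$ for $m$ triplet comparisons and $\Theta(k)$ for the ordering of $k$ nearest neighbors. They proposed approximate versions and data-dependent bounds as the next steps. We address the two together, by computing the optimal accuracy as a function of the dimension and of the data distribution.

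**Contrastive Learning** A labeled triplet $(x,y^+,z^-)$ states that the anchor $x$ is closer to $y$ than to $z$. An embedding $F$ into an $\ell_p$-space satisfies it if $\|F(x)-F(y)\|_p<\|F(x)-F(z)\|_p$. Mapping the points to independent random reals satisfies half of any set of triplets in expectation. If the labels come from points in $\mathbb R^D$, then $D$ dimensions satisfy all of them.

> *For comparisons generated by $D$-dimensional data, how many dimensions are needed to do better than chance?*

**$k$-NNs** High-dimensional data is often modeled as lying on a union of manifolds of different dimensions [BCR+23]. Neighbor lists are local, so one may hope that these dimensions matter more than the ambient one or the worst-case bound $\Theta(k)$. However, an embedding is an arbitrary map of a finite set. It need not be continuous, and it may exploit every accident of the sample.

> *Which property of the data distribution determines how much of the ordering of the $k$-NN survives in dimension $d$?*

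### 1.1 Our Results and Techniques

Let $V$ be a set of $n$ points in a Euclidean space. For $x\in V$, let $\pi_1(x),\pi_2(x),\dots$ list the other points by increasing distance from $x$, with ties broken by index. The ordering of the $k$-NN is expressed by the triplets
$$Q_k=\{(x,\pi_i(x)^+,\pi_{i+1}(x)^-)\;:\;x\in V,\ 1\le i<k\}.$$
The set $Q_{n-1}$ is called the full ordinal sample set in [ACFY24]. We write $\mathrm{acc}_{p,d}(Q)$ for the largest fraction of $Q$ satisfied by an embedding into $d$-dimensional $\ell_p$-space. Throughout, $d\ge1$ and $p\in\{1,2,\dots\}\cup\{\infty\}$. An unmarked norm of a vector is Euclidean, and $\omega_j$ is the volume of the unit ball in $\mathbb R^j$. Standard facts are collected in Appendix A.

**$k$-NN** Our main result concerns the following data model.

**Definition 1 (Manifold mixture).** A probability measure $\mu$ on a Euclidean space is a *manifold mixture* if it is a finite sum of measures $\mu_i$, where $\mu_i$ has a density with respect to volume on an embedded $C^2$ submanifold $M_i$ of dimension $D_i\ge1$. We let $w(d)$ be the total mass of the components with $D_i\le d$.

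The manifolds may intersect, and the densities need not be bounded or continuous.

**Theorem 2 (Accuracy–dimension curve).** *Fix a manifold mixture $\mu$ and a dimension $d$. Let $V$ consist of $n$ independent points from $\mu$, and let $k\to\infty$ with $k=o(n)$.*

*(a) For every fixed $p$ and $\varepsilon>0$, with probability tending to $1$ we have $\mathrm{acc}_{p,d}(Q_k)\le\frac{1+w(d)}2+\varepsilon$.*

*(b) If also $k=o(n^{2/(d+2)})$, then $\mathrm{acc}_{2,d}(Q_k)\to\frac{1+w(d)}2$ in probability.*

The proof is in Section 3. It shows that almost all comparisons on a component of dimension at most $d$ can be preserved, while on a component of dimension $d+1$ no embedding beats a coin flip. The condition $k\to\infty$ cannot be dropped, since $O(k)$ dimensions always satisfy all of $Q_k$ [ACFY24].

**Contrastive Learning** For full-dimensional data the collapse holds for all growing list lengths, including complete lists.

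**Theorem 3 (One missing dimension).** *Fix a probability density on $\mathbb R^D$, a dimension $d<D$, and $p$. Let $V$ consist of $n$ independent points from this density, and let $k\to\infty$ with $k\le n-1$. Then $\mathrm{acc}_{p,d}(Q_k)\to1/2$ in probability.*

Theorems 2 and 3 keep the dimensions fixed and give no rate of convergence. The next theorem, proved in Section 4, shows that a collapse occurs even when the sample size is only linear in $D$. Define the *margin*
$$\Delta(x,y,z)=\frac{\|x-z\|^2-\|x-y\|^2}{\sqrt{8D}},$$
which is typically of constant order for standard Gaussian points. Let $Q^\gamma$ consist of all triplets $(x,y^+,z^-)$ of distinct points with $0<\Delta(x,y,z)\le\gamma$. These are the semi-hard triplets, in the sense of [SKP15], for the ground-truth distances.

**Theorem 4 (Linear sample size).** *Fix $\varepsilon,\eta\in(0,1)$ and an even $p$. For every sufficiently small $\gamma>0$ there is a constant $C$ with the following property. Let $D\ge C$, and let $V$ consist of $n\ge CD$ independent standard Gaussian points in $\mathbb R^D$. Then, with probability at least $1-\varepsilon$, we have $\mathrm{acc}_{p,d}(Q^\gamma)\le1/2+\varepsilon$ for all $d\le(1-\eta)D$.*

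**Corollary 5.** *For all $\varepsilon,\eta\in(0,1)$ and $D\ge2$, there is a set $Q$ of $O_{\varepsilon,\eta}(D^2)$ triplets with $\mathrm{acc}_{2,D}(Q)=1$ and $\mathrm{acc}_{2,d}(Q)\le1/2+\varepsilon$ for all $d\le(1-\eta)D$.*

For $\varepsilon<1/2$, the order $D^2$ is optimal by the $O(\sqrt m)$ upper bound of [ACFY24].

Table 1: Accuracy of Euclidean embeddings. The first four rows concern triplets realizable in $\mathbb R^D$.

| Triplets | Dimension | Best accuracy |
|---|---|---|
| Random labels | $d\le c\varepsilon^2D$ | $\le1/2+\varepsilon$, [ACL26] |
| $Q^\gamma$, $O(D)$ Gaussian points, large $D$ | $d\le(1-\eta)D$ | $\le1/2+\varepsilon$, Theorem 4 |
| Worst case, $O(D^2)$ triplets | $d\le(1-\eta)D$ | $\le1/2+\varepsilon$, Corollary 5 |
| $Q_k$, any fixed density, $k\to\infty$ | $d\le D-1$ | $\to1/2$, Theorem 3 |
| $Q_k$, fixed manifold mixture, $1\ll k\ll n^{2/(d+2)}$ | any fixed $d$ | $\to(1+w(d))/2$, Theorem 2 |

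**Our Techniques** The impossibility results in Theorems 2 and 3 use only one property of an embedding.

**Definition 6 (Ranking model).** A *ranking model* assigns to each anchor $x\in V$ a score function $s_x\colon V\to\mathbb R$. Its predictions are $\sigma_x(y,z)=\operatorname{sgn}(s_x(z)-s_x(y))$. It has *complexity $(d,C_0)$* if, on every list of $J\ge d$ pairs $(y,z)$, the anchors produce at most $(C_0J/d)^d$ distinct vectors of predictions. The *advantage* of $x$ at depth $k$ is
$$A_x(k)=\sum_{i<k}\sigma_x(\pi_i(x),\pi_{i+1}(x)).$$

A model satisfies at most $(k-1+A_x(k))/2$ of the triplets of $Q_k$ anchored at $x$. An embedding into $d$-dimensional $\ell_p$-space has complexity $(d,C_0)$ with $C_0=C_0(d,p)$. Separate query and item encoders joined by a fixed ReLU scoring network also have complexity $(d,O(1))$, provided the query has $d$ coordinates (Appendix A). The upper bounds on accuracy in Theorems 2 and 3 hold for all these models.

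The proof has three steps.

1. The anchors can be split into roughly $B^d$ groups, so that the model's rankings within a group nearly agree at the resolution of $B$ equal blocks.
2. A counting lemma shows that consecutive neighbors behave like two independent points on a sphere around the anchor. It holds simultaneously for *all* partitions of the sample into blocks, including those chosen after seeing the data. Exchanging the two points then shows that pairs from distant blocks give no advantage.
3. A typical group has mass at least about $B^{-d}$, so its anchors are spread over distances of at least about $B^{-d/D}$. For $d<D$ this is much larger than $1/B$. Spheres around such anchors cross at too large an angle to follow the same blocks, so consecutive neighbors rarely fall in nearby blocks.

Step 2 is the main difficulty. The set $Q_{n-1}$ contains only a $1/n$ fraction of all triples, and it is determined by the finest details of the sample.

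### 1.2 Previous Work

Worst-case bounds for satisfying all comparisons appear in [BL05, CI24, ACFY24]. Theorem 47 of [ACFY24] shows that $\Omega(\sqrt m)$ Euclidean dimensions can be necessary even for accuracy $0.78$.

The closest result is due to Arvanitakis, Chatziafratis and Luo [ACL26]. They show that $\Theta(Dn)$ randomly labeled triplets are realizable in $\mathbb R^D$, while dimension $c\varepsilon^2D$ gives accuracy at most $1/2+\varepsilon$. Their proof combines the arboricity bound of [ACFY24] with the VC-dimension bound of [AAE+24], and it relies on the independence of the labels. Our labels are determined by the geometry of the data, and the location of our threshold does not depend on $\varepsilon$. Any collapse requires near-ties, since a multiplicative margin $1+\alpha$ with $\alpha\le1$ allows accuracy $1/2+\alpha/5$ on the line [ACLM26]. Near-ties also underlie the separation of sign-rank from discrepancy in [HHL20].

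In the statistical setting, [KL14, TL14, Ari17] study when embeddings that satisfy all comparisons recover the data. The intrinsic dimension can be estimated from a $k$-NN graph [KL15]. These results do not bound the accuracy of embeddings that violate a constant fraction of the comparisons.

Several ingredients of our proof are classical. The covering bound is Dudley's [Dud78], and its use for building regular partitions follows [LS10]. The smoothing step in Lemma 8 is a form of the averaging principle of [GLPS88]. Lemma 9 is a transversality estimate of the kind used in projection theorems [Kau68].

## 2 Contrastive Learning Below the Data Dimension

In this section we prove that complete neighbor lists cannot be predicted below the dimension of the data. To cover small pieces of manifolds later, we allow the density and the distance to vary along a sequence.

**Setting** Let $\Omega\subseteq\mathbb R^D$ be open and let $\rho(x,y)=\|x-y\|^2$. For each $n$ we are given:

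- a sample size $N=N_n$, with $N_n\to\infty$;
- a probability density $q_n$ on $\Omega$, with $q_n\to q$ in $L^1$;
- a $C^1$ function $\rho_n$ on $\Omega\times\Omega$ such that every level set of every $\rho_n(x,\cdot)$ has measure zero, with $\rho_n\to\rho$ in $C^1$ on compact sets.

The set $V$ consists of $N$ independent points from $q_n$, and each anchor $x$ lists the other points by increasing $\rho_n(x,\cdot)$.

**Theorem 7.** *In this setting, fix $1\le d<D$ and $C_0$. With the supremum taken over all ranking models of complexity $(d,C_0)$,*
$$\mathbb E\,\sup\ \frac1{N^2}\sum_{x\in V}\max_{k<N}|A_x(k)|\longrightarrow0 .$$

Let $X,Y$ be independent points with density $q$. Inner products and norms of functions refer to $L^2(q)$ unless stated otherwise. Let $P_x$ be conditional expectation given $\rho(x,Y)$. It averages a function over spheres centered at $x$, and it is an orthogonal projection.

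### 2.1 Counting Consecutive Neighbors

Fix a cutoff $t\in(0,\infty]$. Let $\mathcal C_x$ be the set of pairs $(y,z)=(\pi_i(x),\pi_{i+1}(x))$ with $\rho_n(x,z)\le t$. For functions $f,g,h$ on $V$, put
$$T(f,g,h)=\frac1{N^2}\sum_{x\in V}f(x)\sum_{(y,z)\in\mathcal C_x}g(y)h(z).$$

**Lemma 8 (Counting lemma).** *Let $D\ge2$ and $\zeta>0$. For each $n$ there is a random linear map $g\mapsto\bar g$, from functions on $V$ to functions on $\Omega$, with the following properties.*

*(a) With probability tending to $1$, we have $\bar1=1$, and every $g\ge0$ satisfies $\bar g\ge0$ and $\int\bar g\,q\le\frac2N\sum_{y\in V}g(y)$.*

*(b) Let*
$$\overline T(f,g,h)=\frac1N\sum_{x\in V}f(x)\int_{\rho(x,\cdot)\le t}(P_x\bar g)(P_x\bar h)\,q .$$
*Let $\mathrm{Err}$ be the supremum of $|T-\overline T|$ over $f\colon V\to[-1,1]$ and $g,h\colon V\to[0,1]$. Then $\limsup_n\mathbb E\,\mathrm{Err}\le\zeta$.*

Unlike $T$, the form $\overline T$ is symmetric in $g$ and $h$.

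*Proof.* Fix an integer $L\ge16/\zeta$ and put $\lambda=L^2$.

**Smoothing** For $\tau>0$ and measurable $\psi\colon\mathbb R\to[-1,1]$, let $\tilde\psi(u)$ be the mean of $\psi$ on $[u-\tau,u+\tau]$. This function is $1/\tau$-Lipschitz. For $x,x'\in\Omega$, let $\nu$ be the law of $(\rho_n(x,y),\rho_n(x',y))$ for $y\sim q_n$. Let $\nu^\tau$ be its convolution, in the first variable, with the uniform law on $[-\tau,\tau]$. Put $e_n(x,x')=2\|\nu-\nu^\tau\|_{\rm TV}\le4$.

Consider any $W\subseteq V$ and any measurable $\psi_x\colon\mathbb R\to[-1,1]$ for $x\in W$. Define
$$\Psi(y)=\frac1N\sum_{x\in W}\psi_x(\rho_n(x,y)),$$
and define $\tilde\Psi$ in the same way from the $\tilde\psi_x$. Expanding the square and moving the convolution onto $\nu$ gives
$$\|\Psi-\tilde\Psi\|_{L^2(q_n)}^2\le\frac1{N^2}\sum_{x,x'\in W}e_n(x,x')=:\alpha_W^2. \tag{1}$$

For $x\ne x'$, the map $y\mapsto(\rho(x,y),\rho(x',y))$ has rank two off the line through $x$ and $x'$. This line has measure zero because $D\ge2$. By Lemma 17, $\nu$ converges in total variation to a measure with a density. Translations are continuous in $L^1$, so $\lim_{\tau\to0}\lim_ne_n(x,x')=0$. By bounded convergence, we can fix $\tau$ such that
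$$\limsup_n\mathbb E\,\alpha_V\le e^{-2\lambda}. \tag{2}$$

Next, fix a finite partition of $\Omega$ into *cells* of positive $q$-mass, with a representative point in each. Write $y^*$ for the representative of the cell of $y$. By covering most of the mass with small cells, we can ensure that
$$\mathbb E\min\{2,\ |\rho(X,Y)-\rho(X,Y^*)|/\tau\}\le1/L. \tag{3}$$
The same expectation for $q_n$ and $\rho_n$ converges to this one.

**Construction of $\bar g$** Give each point of $V$ an independent uniform *color* in $\{1,\dots,L\}$. The *class* of a point is its color together with its cell. Let $\hat g$ be obtained by averaging $g$ over each class, with value $0$ for an empty class. On a cell $c$, define $\bar g=\frac1L\sum_l\hat g(l,c)$. With probability tending to $1$, every class $(l,c)$ contains at least $\frac N{2L}\int_cq$ points. This gives (a).

**Replacing functions by class averages** We claim that
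$$\limsup_n\ \mathbb E\sup|T(f,g,h)|\le8/L, \tag{4}$$
where the supremum is over $f,g,h\colon V\to[-1,1]$ such that $g$ sums to zero on every class. By bilinearity, we may assume that $f$ and $h$ take values $\pm1$.

Let $S_l$ be the set of points of color $l$, and let $W=V\setminus S_l$. For $x\in W$ and $u\in\mathbb R$, let $z$ be the first point of $W$ in the list of $x$ with $\rho_n(x,z)>u$. Set $\psi_x(u)=f(x)h(z)$ if this point exists and $\rho_n(x,z)\le t$, and set $\psi_x(u)=0$ otherwise. Let $\Psi_l$ be the resulting function $\Psi$.

For $y\in S_l$, the term of $N^2T$ with anchor $x$ and first point $y$ equals $g(y)\psi_x(\rho_n(x,y))$, unless $x$ or the successor of $y$ also has color $l$. The expected number of exceptional pairs $(x,y)$, over all colors, is at most $2N^2/L$. Hence
$$T(f,g,h)=\frac1N\sum_l\sum_{y\in S_l}g(y)\Psi_l(y)$$
up to an error whose supremum has expectation at most $4/L$. Since $g$ sums to zero on every class,
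$$\Big|\sum_{y\in S_l}g(y)\Psi_l(y)\Big|\le\sum_{y\in S_l}|\Psi_l(y)-\tilde\Psi_l(y)|+\sum_{y\in S_l}|\tilde\Psi_l(y)-\tilde\Psi_l(y^*)|. \tag{5}$$

Each term of the last sum is at most $\frac1N\sum_{x\ne y}\min\{2,|\rho_n(x,y)-\rho_n(x,y^*)|/\tau\}$, whatever $f$ and $h$ are. By (3), these sums contribute at most $1/L$ to (4).

For the first sum on the right of (5), condition on the colors and on the positions of the points of $W$. There are then at most $4^N$ possible functions $\Psi_l$, and the points of $S_l$ are still independent with density $q_n$. For a fixed $\Psi_l$, each term $Z$ of the sum lies in $[0,2]$ and has mean at most $\alpha_W$, by (1). Thus $\mathbb Ee^{\lambda Z}\le\exp(\alpha_We^{2\lambda})$. By Jensen's inequality, the expected maximum of the sum over all choices of $\Psi_l$ is at most
$$\frac1\lambda\ln\Big(4^N\exp(N\alpha_We^{2\lambda})\Big)=\frac N\lambda\big(\ln4+\alpha_We^{2\lambda}\big).$$
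Now sum over the $L$ colors, and use $\alpha_W\le\alpha_V$ and (2). The contribution to (4) is at most $L(\ln4+1)/\lambda\le3/L$. This proves (4).

The same bound holds when $h$, instead of $g$, sums to zero on every class. In that case take $\psi_x(u)=f(x)g(y)\mathbf 1[u\le t]$, where $y$ is the last point of $W$ in the list of $x$ with $\rho_n(x,y)<u$, and take $\psi_x(u)=0$ if there is none. Applying the two bounds to $g-\hat g$ and $h-\hat h$ gives
$$\limsup_n\mathbb E\sup|T(f,g,h)-T(f,\hat g,\hat h)|\le16/L\le\zeta, \tag{6}$$
with the supremum as in (b).

**Counting pairs of classes** Condition on the position $x$ of one anchor. For classes $a=(l,c)$ and $b=(l',c')$, let $N_x(a,b)$ be the number of pairs in $\mathcal C_x$ with these classes. We claim that, in probability,
$$\frac{N_x(a,b)}N\longrightarrow\frac1{L^2}\int_{\rho(x,\cdot)\le t}(P_x\mathbf 1_c)(P_x\mathbf 1_{c'})\,q. \tag{7}$$

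By Lemma 17, the joint law of $\rho_n(x,y)$ and the class of $y$ converges in total variation to the corresponding law for $q$ and $\rho$. We can therefore couple the two samples so that these data differ for only $o(N)$ points in expectation. Each such point changes the count by $O(1)$. So it suffices to prove (7) for $q$ and $\rho$.

Let $u_1<u_2<\cdots$ be the sorted values of $\rho(x,y)$. Given these values, the classes are independent. The $i$-th point has class $a$ with probability $\chi_a(u_i)$, where $\chi_a(\rho(x,\cdot))=P_x\mathbf 1_c/L$. The count thus has conditional variance $O(N)$ and conditional mean
$$\sum_i\chi_a(u_i)\chi_b(u_{i+1})\mathbf 1[u_{i+1}\le t].$$
For any function $\chi$ of bounded variation,
$$\sum_i|\chi_a(u_i)-\chi_a(u_{i+1})|\le O_\chi(1)+2\sum_i|\chi_a(u_i)-\chi(u_i)|.$$
Such functions are dense in $L^1$ of the law of $\rho(x,Y)$, so the left side has expectation $o(N)$. We may therefore replace $\chi_a(u_i)$ by $\chi_a(u_{i+1})$ in the conditional mean. The law of large numbers now gives (7).

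There are finitely many classes. Integrating (7) over $x$, with bounded convergence, gives $\mathbb E\sup|T(f,\hat g,\hat h)-\overline T(f,g,h)|\to0$. Together with (6), this proves (b). ∎

### 2.2 Spheres Around Two Anchors

The next lemma says that a partition into small parts cannot follow the spheres around two separated anchors at once.

**Lemma 9.** *Let $D\ge2$ and $\varepsilon\in(0,1)$. There are constants $R,\Lambda$ such that the set $\Gamma=\{y\in\Omega:\|y\|\le R,\ q(y)\le R\}$ has $q$-mass at least $1-\varepsilon/4$, and the following holds. Let $g_1,\dots,g_B\ge0$ satisfy $\sum_jg_j=1$ and $\int g_jq\le\beta$ for all $j$. Then, for all distinct $x,x'\in\Gamma$,*
$$\sum_j\langle P_xg_j,P_{x'}g_j\rangle\le\varepsilon+\frac{\Lambda\beta}{\|x-x'\|}.$$

*Proof.* Choose $R$ so that $\Gamma$ has the required mass. Then choose $v_0>0$ so that, for every line, the points of $\Gamma$ within distance $v_0$ of it have mass at most $\varepsilon/4$. Let $\Gamma'$ be $\Gamma$ with this neighborhood of the line $xx'$ removed, and put $r=\|x-x'\|$.

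Let $u$ be the coordinate of $y-x$ in the direction of $x'-x$, and let $v$ be the distance of $y$ from the line. In these coordinates, volume becomes $c_Dv^{D-2}\,du\,dv$, and
$$(\rho(x,y),\rho(x',y))=(u^2+v^2,\ (u-r)^2+v^2).$$
This map is injective for $v>0$ and has Jacobian $4rv$. On $\Gamma'$ we have $v_0\le v\le2R$ and $q\le R$. So the image of the measure $q\mathbf 1_{\Gamma'}$ has density at most $C/r$, where $C$ does not depend on $x,x'$.

Let $I_x$ be the set of points of $[0,4R^2]$ at which the density of $\rho(x,Y)$ is at least $\varepsilon/(16R^2)$. Outside an event of probability at most $\varepsilon$, we have $Y\in\Gamma'$, $\rho(x,Y)\in I_x$ and $\rho(x',Y)\in I_{x'}$.

Write $P_xg_j=\psi_j(\rho(x,\cdot))$ and $P_{x'}g_j=\psi'_j(\rho(x',\cdot))$. Each of the two families is nonnegative and sums to $1$, and $\int_{I_x}\psi_j\le16R^2\beta/\varepsilon$. Therefore
$$\sum_j\langle P_xg_j,P_{x'}g_j\rangle\le\varepsilon+\frac Cr\sum_j\int_{I_x}\psi_j\int_{I_{x'}}\psi'_j\le\varepsilon+\frac Cr\cdot\frac{16R^2\beta}{\varepsilon}\cdot4R^2.\qquad∎$$

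### 2.3 Bounding the Advantage

*Proof of Theorem 7.* We start with two reductions.

First, we may assume that the scores have no ties. Indeed, $\sigma_x$ is the average of the predictions obtained by breaking ties in index order and in reverse index order. Neither operation increases the complexity.

Second, put $A^t_x=\sum_{(y,z)\in\mathcal C_x}\sigma_x(y,z)$. It suffices to prove, for each fixed cutoff $t$, that
$$\mathbb E\sup\frac1{N^2}\sum_x|A_x^t|\to0. \tag{8}$$
To see this, let $\varepsilon>0$. The law of $\rho(x,Y)$ has no atoms. So there are finitely many cutoffs, the last being $\infty$, that divide the line into intervals $I$ with $\mathbb E\max_I\mathbb P[\rho(X,Y)\in I\mid X]\le\varepsilon$. Each $A_x(k)$ differs from one of the corresponding $A_x^t$ by at most the number of values $\rho_n(x,y)$ in one interval. By Lemma 17 and the law of large numbers, the largest such number has expectation at most $(\varepsilon+o(1))N$.

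**Choice of parameters** Fix $t$ and $\varepsilon\in(0,1/2)$, and take $R,\Lambda,\Gamma$ from Lemma 9. For an integer $B$, put
$$G=\Big(C_1\frac B\varepsilon\ln\frac B\varepsilon\Big)^d,\qquad r=\frac{3\Lambda}{\varepsilon B},$$
where $C_1$ is the constant of Lemma 15. Since $d<D$, we can fix $B$ so large that
$$2R\omega_Dr^DG\le\varepsilon^2. \tag{9}$$
Apply Lemma 8 with $\zeta=\varepsilon/(GB^2)$. We work on the event in part (a) of that lemma, whose complement contributes $o(1)$ to (8).

**Grouping the anchors** Consider any model. By Lemma 15, the anchors split into at most $G$ groups, each with a *center*, so that the predictions of each anchor differ from those of its center on at most $\varepsilon N^2/B$ pairs in $V\times V$.

Discard the anchors outside $\Gamma$, and those with more than $2R\omega_Dr^DN$ points of $V\cap\Gamma$ within distance $r$. This step does not depend on the model. The part of $\Gamma$ in a ball of radius $r$ has $q_n$-mass at most $R\omega_Dr^D+o(1)$, so we discard at most $(\varepsilon+o(1))N$ anchors in expectation. Then discard all groups with fewer than $\varepsilon N/G$ remaining anchors, which removes at most $\varepsilon N$ more. By (9), in each surviving group $U$ at most an $\varepsilon$ fraction of the pairs in $U\times U$ are within distance $r$.

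**Passing to blocks** Fix a surviving group $U$. Let $\mathrm{rank}(y)\in\{1,\dots,N\}$ be the rank of $y$ under the scores of its center. Put $b(y)=\lceil B\,\mathrm{rank}(y)/N\rceil$, and let $g_j$ be the indicator of the block $\{b=j\}$. For large $N$ we have $\int\bar g_jq\le3/B$.

For $x\in U$, the absolute differences between the ranks under $s_x$ and under the center sum to at most $\varepsilon N^2/B$. So at most $\varepsilon N$ points have their rank changed by more than $N/B$. If neither $y$ nor $z$ is such a point and $|b(y)-b(z)|\ge3$, then $\sigma_x(y,z)=\operatorname{sgn}(b(z)-b(y))$. Every point lies in at most two pairs of $\mathcal C_x$, and hence
$$|A_x^t|\le4\varepsilon N+\Big|\sum_{(y,z)\in\mathcal C_x}\operatorname{sgn}(b(z)-b(y))\Big|+2\,\big|\{(y,z)\in\mathcal C_x:|b(y)-b(z)|\le2\}\big|. \tag{10}$$

**The block order gives no advantage** For $x\in U$, let $f(x)$ be the sign of the sum in (10), and let $f=0$ outside $U$. Summed over $U$ and divided by $N^2$, the middle term of (10) equals
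$$\sum_{j<j'}\big(T(f,g_j,g_{j'})-T(f,g_{j'},g_j)\big).$$
By the symmetry of $\overline T$, this is at most $B^2\,\mathrm{Err}$.

**Nearby blocks are rare** Summed over $U$ and divided by $N^2$, the cardinality in (10) equals
$$\sum_{|j-j'|\le2}T(\mathbf 1_U,g_j,g_{j'})\le5B\,\mathrm{Err}+\frac5N\sum_{x\in U}\sum_j\|P_x\bar g_j\|^2 .$$
Here we used $2\langle\phi,\phi'\rangle\le\|\phi\|^2+\|\phi'\|^2$. Now $P_x$ is an orthogonal projection and $\sum_j\|\bar g_j\|^2\le1$. By Cauchy–Schwarz,
$$\frac1{|U|}\sum_{x\in U}\sum_j\|P_x\bar g_j\|^2=\sum_j\Big\langle\bar g_j,\frac1{|U|}\sum_{x\in U}P_x\bar g_j\Big\rangle\le\Big(\frac1{|U|^2}\sum_{x,x'\in U}\sum_j\langle P_x\bar g_j,P_{x'}\bar g_j\rangle\Big)^{1/2}.$$
The innermost sum is always at most $1$. When $\|x-x'\|>r$, it is at most $2\varepsilon$ by Lemma 9. So the right side is at most $\sqrt{3\varepsilon}$.

Adding up the surviving groups and the discarded anchors, we find that the upper limit of the left side of (8) is at most
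$$6\varepsilon+10\sqrt{3\varepsilon}+11GB^2\zeta=17\varepsilon+10\sqrt{3\varepsilon}.$$
Since $\varepsilon$ is arbitrary, (8) follows. ∎

## 3 Preserving the Ordering of k Nearest Neighbors

In this section we prove Theorems 2 and 3. Section 3.1 applies Theorem 7 to small windows of a manifold. Section 3.2 constructs an embedding that attains the resulting bound. Throughout, $k\to\infty$ and $k=o(n)$.

We may assume that the components $\mu_i$ are mutually singular. This is automatic for components of different dimensions. Among components of equal dimension, assign the mass at each point to the first of their manifolds that contains it. This preserves absolute continuity and the function $w$. We regard each sample point as drawn from one of the components.

Fix a component $\mu_i$, with manifold $M$, dimension $j$ and density $\theta$. Call a sample point *stray* if it is drawn from another component. Write $\mathcal B(a,r)$ for an ambient ball. Call $a\in M$ *regular* if $\theta(a)>0$ and, as $r\to0$,
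$$\int_{M\cap\mathcal B(a,r)}|\theta-\theta(a)|\,d\mathrm{vol}=o(r^j),\qquad(\mu-\mu_i)(\mathcal B(a,r))=o(r^j).$$
By Fact 18, $\mu_i$-almost every point is regular.

Put $s=(k/n)^{1/j}$, so that $s\to0$. For a regular point $a$, fix $R>2$ with $\theta(a)\omega_j(R-2)^j\ge2$.

**Proposition 10.** *Let $a$ be regular. The expected number of stray points in $\mathcal B(a,Rs)$ is $o(k)$. With probability tending to $1$, every anchor in $\mathcal B(a,s)$ has all of its $k$-NN in $\mathcal B(a,Rs)$. Both statements remain true if one sample point is conditioned to equal $a$.*

*Proof.* The first statement follows from $ns^j=k$. The ball $\mathcal B(a,(R-2)s)$ contains at least $(2-o(1))k$ sample points in expectation, and so more than $k$ with probability tending to $1$. In that event, an anchor in $\mathcal B(a,s)$ has $k$ other points within distance $(R-1)s$. The same argument applies to $n-1$ random points. ∎

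### 3.1 Components of Dimension Above d

All suprema below are over ranking models of a fixed complexity $(d,C_0)$. Define
$$Z_n(a)=\sup\frac1{k^2}\sum_{x\in V\cap\mathcal B(a,s)}|A_x(k)|.$$

**Lemma 11.** *If $j>d$ and $a$ is regular, then $\mathbb EZ_n(a)\to0$.*

*Proof.* Near $a$, parametrize $M$ as a graph $\varphi$ over its tangent space, so that $\varphi(0)=a$ and the derivative of $\varphi$ at $0$ is an isometry. Let $\Omega\subset\mathbb R^j$ be the open ball of radius $R$. For large $n$, the window $\varphi(s\Omega)$ contains $M\cap\mathcal B(a,Rs)$ up to a null set. Let $V'$ be the set of points drawn from $\mu_i$ that lie in the window, and let $N=|V'|$. Then $N/k\to\theta(a)\omega_jR^j$ in probability.

Given $N$, the rescaled coordinates of these points are independent. By regularity, their density converges in $L^1$ to the uniform density on $\Omega$. They rank each other according to
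$$\rho_n(u,v)=s^{-2}\|\varphi(su)-\varphi(sv)\|^2,$$
which converges to $\|u-v\|^2$ in $C^1$. For large $n$, the derivative of $\rho_n(u,\cdot)$ at $v\ne u$ in the direction $v-u$ is positive, so its level sets have measure zero.

Thus Theorem 7 applies, with $D=j$, to the restriction of the model to $V'$. That theorem holds for every sequence $N_n\to\infty$, so its conclusion holds uniformly over $N\ge k$.

On the event of Proposition 10, the $k$-NN list of an anchor in $V'\cap\mathcal B(a,s)$ is an initial segment of its list within $V'$, with some stray points inserted. Each insertion changes the advantage by at most $3$. Let $S$ be the number of stray points in $\mathcal B(a,Rs)$. Each stray anchor contributes at most $k$, so $k^2Z_n(a)\le o(N^2)+(3N+k)S$ in probability. Hence $Z_n(a)\to0$ in probability. Finally, $Z_n(a)\le|V\cap\mathcal B(a,s)|/k$, which is bounded in $L^2$, so the expectation also tends to $0$. ∎

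*Proof of Theorem 2(a).* Suppose $j>d$. Let $E\subseteq M$ be a set of regular points that has finite volume and on which $\mu(\mathcal B(a,r))\le Cr^j$ for all $r\le1/C$, for some constant $C$. Such sets carry all but an arbitrarily small part of the mass of $\mu_i$. For large $n$ we have $\mathbb EZ_n\le C$ on $E$. So Lemma 11 gives $\int_E\mathbb EZ_n\,d\mathrm{vol}\to0$.

Let $E_n=\{x:\mathrm{vol}(E\cap\mathcal B(x,s))\ge\omega_js^j/2\}$. By Fact 18, $\liminf\mu_i(E_n)\ge\mu_i(E)$. Exchanging the sum and the integral shows that every model satisfies
$$\sum_{x\in V\cap E_n}|A_x(k)|\le\frac{2k^2}{\omega_js^j}\int_EZ_n\,d\mathrm{vol}=\frac{2nk}{\omega_j}\int_EZ_n\,d\mathrm{vol}.$$
Every other anchor has $|A_x(k)|\le k$. Letting $E$ exhaust $\mu_i$, we obtain $\mathbb E\sup\sum_x|A_x(k)|=o(nk)$, where the sum is over the anchors drawn from $\mu_i$.

The components of dimension above $d$ supply a fraction $1-w(d)+o(1)$ of the anchors. Every model satisfies at most a fraction $1/2+o(1)$ of their triplets, up to $o(nk)$ triplets in total. So its accuracy is at most $w(d)+(1-w(d))/2+o(1)$, in probability. ∎

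*Proof of Theorem 3.* A random embedding into the line shows that the accuracy is at least $1/2$. For the upper bound, pass to a subsequence along which $k/n$ converges. If the limit is $0$, apply Theorem 2(a) with the single manifold $\mathbb R^D$. Otherwise apply Theorem 7 with $\Omega=\mathbb R^D$, $N=n$, $q_n=q$ and $\rho_n=\rho$. ∎

### 3.2 An Optimal Embedding

Assume that $k=o(n^{2/(d+2)})$, which is equivalent to $k(k/n)^{2/d}\to0$. Choose $L_n\to\infty$ so slowly that $L_n^2k(k/n)^{2/d}\to0$.

**Construction of $F$** For each component of dimension $j\le d$, partition the ambient space by a randomly shifted grid of cubes of side $L_ns$. In each cube that contains points drawn from this component, choose one of them. Project all of them orthogonally onto the tangent space at the chosen point, and identify that space isometrically with a subspace of $\mathbb R^d$. Map the points drawn from components of dimension above $d$ to independent uniform points of a fixed segment.

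*Proof of Theorem 2(b).* Condition on an anchor being at a regular point $a$ of its component. Constants below may depend on $a$. By Proposition 10, in expectation only $o(k)$ of its triplets involve a stray point or a point outside $\mathcal B(a,Rs)$. If $j>d$, each remaining triplet is satisfied with probability $1/2$.

Suppose $j\le d$. With probability tending to $1$, the cube of $a$ contains $\mathcal B(a,Rs)$. Since $M$ is $C^2$ and $L_ns\to0$, every chord of $M$ in this cube makes an angle $O(L_ns)$ with the chosen tangent space. The projection therefore multiplies its length by $1-O(L_n^2s^2)$. So a remaining triplet $(a,y^+,z^-)$ is satisfied unless
$$\big|\,\|a-z\|-\|a-y\|\,\big|\le h,\qquad\text{where }h=O(L_n^2s^3). \tag{11}$$

By regularity, in expectation only $o(k)$ points of the component in $\mathcal B(a,Rs)$ have $\theta>2\theta(a)$, and each lies in at most two of these triplets. A spherical shell of thickness $h$ around $a$ meets $M\cap\mathcal B(a,Rs)$ in volume $O(s^{j-1}h)$. Indeed, in graph coordinates the distance from $a$ grows at rate at least $1/2$ along every ray. Hence the expected number of pairs that satisfy (11) and have $\theta\le2\theta(a)$ at both points is
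$$O(n^2\cdot s^j\cdot s^{j-1}h)=O(k^2L_n^2s^2)=o(k).$$
The last step uses $s^2\le(k/n)^{2/d}$.

By bounded convergence over $a$, the expected accuracy of $F$ tends to $w(d)+(1-w(d))/2$. Thus $\liminf\mathbb E\,\mathrm{acc}_{2,d}(Q_k)\ge(1+w(d))/2$. The accuracy is bounded, so this and part (a) give convergence in probability. ∎

## 4 Contrastive Learning in High Dimension

In this section we prove Theorem 4 and Corollary 5. We first show that a fixed vector of predictions is useful only for a set of anchors of Gaussian measure roughly $\gamma^D$. At the relevant resolution, an embedding has only about $\gamma^{-d}$ choices per anchor, and a union bound finishes the proof.

Fix $\varepsilon\in(0,1)$ and $0<\gamma\le\varepsilon/8$. Put
$$\kappa(u)=\operatorname{sgn}(u)\mathbf 1[|u|\le\gamma],\qquad r=\gamma/\varepsilon,\qquad K=\lceil1/(\varepsilon^2\gamma)\rceil .$$
We abbreviate $\kappa(\Delta(x,y,z))$ to $\kappa(x,y,z)$. Throughout, $D$ is sufficiently large in terms of the fixed parameters. Call a sequence $x_1,\dots,x_K\in\mathbb R^D$ *spread* if each $x_i$ is at distance more than $r\sqrt D$ from the linear span of its predecessors.

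**Lemma 12.** *For every spread sequence and independent standard Gaussian points $y,z$,*
$$\mathbb E\Big|\frac1K\sum_{i=1}^K\kappa(x_i,y,z)\Big|\le4\varepsilon\gamma.$$

*Proof.* The vectors $g=(y-z)/\sqrt2$ and $c=(y+z)/2$ are independent Gaussians with covariances $I$ and $I/2$. With $u_i=(x_i-c)/\sqrt D$, the margins are $\Delta_i=\langle g,u_i\rangle$.

With probability $1-o(1)$ as $D\to\infty$, uniformly over spread sequences, each $u_i$ has norm at least $1/2$ and lies at distance at least $r/2$ from the span of its predecessors. The first property holds because the part of $c$ orthogonal to $x_i$ has squared length about $D/2$. For the second, project away from $x_1,\dots,x_{i-1}$. The projection of $c$ has a uniformly random direction in dimension at least $D-K$, so it is nearly orthogonal to the projection of $x_i$. Fix a vector $c$ with both properties.

By Gram–Schmidt, $\Delta_i=m_i+v_i\xi_i$. Here $m_i$ is a linear function of the earlier margins, $v_i\ge r/2$, and $\xi_i$ is a standard normal independent of the earlier margins. So $\kappa(\Delta_i)$ is a martingale difference plus the drift $(\kappa*\phi_{v_i})(m_i)$, where $\phi_v$ is the centered normal density of variance $v^2$.

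Each martingale difference has second moment at most $\mathbb P[|\Delta_i|\le\gamma]\le2\gamma$. Their average therefore has $L^1$ norm at most $\sqrt{2\gamma/K}\le\sqrt2\,\varepsilon\gamma$.

The function $\kappa$ is the derivative of $-\max\{\gamma-|u|,0\}$, which has $L^1$ norm $\gamma^2$. Moving the derivative onto $\phi_v$ gives
$$\|\kappa*\phi_v\|_\infty\le\gamma^2/v^2,\qquad\|\kappa*\phi_v\|_1\le\gamma^2/v.$$
If $v_i\ge1/4$, the drift is at most $16\gamma^2\le2\varepsilon\gamma$ in absolute value. Otherwise $m_i$ is normal with variance at least $3/16$, so its density is at most $1$. The expected absolute drift is then at most $2\gamma^2/r=2\varepsilon\gamma$. The total is $(2+\sqrt2)\varepsilon\gamma+o(1)\le4\varepsilon\gamma$. ∎

**Lemma 13.** *There is an integer $M$ with $D\le M=O_{\varepsilon,\gamma}(D)$ such that, with probability at least $1-\varepsilon\gamma$, independent pairs $(y_1,z_1),\dots,(y_M,z_M)$ of independent standard Gaussian points have the following property. For every $\sigma\in\{-1,0,1\}^M$, the set*
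$$U_\sigma=\Big\{x:\frac1M\sum_j\sigma_j\,\kappa(x,y_j,z_j)>5\varepsilon\gamma\Big\}$$
*has standard Gaussian measure at most $(3r)^{D-K}$.*

*Proof.* On $M$ fixed pairs, the values $\kappa(x,y_j,z_j)$ are determined by the signs of $3M$ affine functions of $x$. By Fact 14, the functions $(y,z)\mapsto|\frac1K\sum_i\kappa(x_i,y,z)|$ have at most $(24eM/D)^{DK}$ restrictions to these pairs. Let $M/D$ be a large constant. By Fact 16 and Markov's inequality, with probability at least $1-\varepsilon\gamma$ all their empirical means are within $\varepsilon\gamma$ of their expectations.

On this event, Lemma 12 shows that no $U_\sigma$ contains a spread sequence. Choosing points of $U_\sigma$ greedily, we find that $U_\sigma$ lies within distance $r\sqrt D$ of a subspace of dimension less than $K$. For $D\ge2K$, the Chernoff bound shows that its measure is at most
$$\mathbb P[\chi^2_{D-K}\le r^2D]\le\Big(\frac{er^2D}{D-K}\Big)^{(D-K)/2}\le(3r)^{D-K}.\qquad∎$$

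*Proof of Theorem 4.* By monotonicity, we may take $d=\lfloor(1-\eta)D\rfloor$. Let $\sigma^F$ denote the predictions of an embedding $F$.

**Independent anchors** Take $M$ pairs as in Lemma 13. Put $H=\lceil16M/\eta\rceil$ and $N=\lceil H/(\varepsilon\gamma)\rceil$, and draw $N$ further Gaussian points as anchors. Define
$$a_F(x)=\frac1M\sum_j\sigma^F_x(y_j,z_j)\,\kappa(x,y_j,z_j).$$
Condition on pairs that have the property in Lemma 13. We bound the probability that some $F$ has $H$ anchors with $a_F(x)>7\varepsilon\gamma$.

The predictions of $H$ anchors on $M$ pairs form an $H\times M$ matrix. Its entries are signs of polynomials of degree at most $p$ in
$$P=d(H+2M)\le(1-7\eta/8)DH$$
variables. Put $\alpha=\eta\varepsilon\gamma/8$. By Fact 14 and Lemma 15, these matrices have an $\alpha$-net of size at most $(C_1\alpha^{-1}\ln\alpha^{-1})^P$, where $C_1$ depends only on $p$. The net does not depend on the data.

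By Markov's inequality, at least $(1-\eta/8)H$ rows of a matrix differ from the corresponding rows of its net matrix in at most $\varepsilon\gamma M$ entries. If the anchor of such a row has $a_F(x)>7\varepsilon\gamma$, then it lies in $U_\sigma$, where $\sigma$ is the row of the net matrix.

Take a union bound over the $H$ anchors, the net matrix and the set of rows. For $K\le\eta D/8$, the probability in question is at most
$$\binom NH2^H(C_1\alpha^{-1}\ln\alpha^{-1})^P(3r)^{(1-\eta/4)DH}\le\Big(\frac{4e}{\varepsilon\gamma}\,\beta^D\Big)^H,$$
where
$$\beta=(C_1\alpha^{-1}\ln\alpha^{-1})^{1-7\eta/8}(3\gamma/\varepsilon)^{1-\eta/4}.$$
For fixed $\varepsilon,\eta,p$, we have $\beta\to0$ as $\gamma\to0$. So for every sufficiently small $\gamma$, and then for all large $D$, the probability is at most $\varepsilon\gamma$. Since $a_F\le1$ and $H/N\le\varepsilon\gamma$, removing the conditioning gives
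$$\mathbb E\sup_F\frac1N\sum_xa_F(x)\le10\varepsilon\gamma. \tag{12}$$

**All triplets** Let $n\ge N+2M$, and note that $N+2M=O(D)$. The mean of $\sigma^F_x(y,z)\kappa(x,y,z)$ over all ordered triples of distinct points of $V$ equals the average of $\frac1N\sum_xa_F(x)$ over all disjoint choices of $N$ anchors and $M$ ordered pairs. By (12), the supremum of this mean over $F$ has expectation at most $10\varepsilon\gamma$. The supremum is nonnegative, so with probability at least $1-\sqrt\varepsilon$ it is at most $10\sqrt\varepsilon\gamma$.

As $D\to\infty$, the margin of a random triple converges in law to a centered normal of variance $3/2$. So the fraction of triples with $\kappa\ne0$ has mean at least $\gamma/2$. Its variance is $O(1/n)$, and hence it is at least $\gamma/4$ with probability at least $1-\sqrt\varepsilon$.

Exchanging $y$ and $z$ changes the signs of both $\sigma^F$ and $\kappa$. On the two events above, the mean of $\sigma^F$ over $Q^\gamma$ is therefore at most $40\sqrt\varepsilon$ for every $F$. Thus $\mathrm{acc}_{p,d}(Q^\gamma)\le1/2+20\sqrt\varepsilon$ with probability at least $1-2\sqrt\varepsilon$. Replacing $\varepsilon$ by $(\varepsilon/20)^2$ completes the proof. ∎

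*Proof of Corollary 5.* For large $D$, take the $NM=O(D^2)$ triples in (12), keep those with $\kappa\ne0$, and label them by their true distances. The fraction kept has mean at least $\gamma/2$ and variance $O(1/M)$. The end of the preceding proof applies unchanged. For each of the finitely many remaining values of $D$, use Theorem 3 with $d=D-1$. ∎

## 5 Conclusion

For samples from a manifold mixture and $1\ll k\ll n^{2/(d+2)}$, the best Euclidean accuracy on the $k$-NN ordering is an affine function of the mass of intrinsic dimension at most $d$. An additional coordinate helps only on the components of exactly that dimension, and on those it raises the accuracy from chance to nearly one. These statements concern comparisons between consecutive neighbors. An embedding of lower dimension can still preserve coarse information about the rankings.

Several questions remain. We do not know the limiting accuracy on curved manifolds for larger $k$, where curvature affects the order of consecutive neighbors. Our proofs of Theorems 2 and 3 give no useful rates. Finally, it is open whether a collapse in dimension exactly $D-1$ can occur with only polynomially many points in $D$.

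## A Preliminaries

### A.1 Sign Patterns and Nets

**Fact 14 ([War68, PR93]).** *A list of $J\ge P$ real polynomials of degree at most $p\ge1$ in $P$ variables takes at most $(8epJ/P)^P$ sign vectors in $\{-1,0,1\}^J$.*

Consider an embedding into $d$-dimensional $\ell_p$-space, and fix $F(y)$ and $F(z)$. After resolving the absolute values and maxima, the prediction $\sigma_x(y,z)$ is determined by the signs of $O_d(1)$ polynomials in $F(x)$. Their degree is at most $p$, or $1$ when $p=\infty$. By Fact 14, the embedding has complexity $(d,C_0(d,p))$. The same reasoning covers scores $s_x(y)=S(F(x),F'(y))$ with $F(x)\in\mathbb R^d$, where $S$ is an inner product or a fixed ReLU network.

An *$\alpha$-net* of a set of vectors is a subset such that every vector differs from some member of the subset in at most an $\alpha$ fraction of the coordinates.

**Lemma 15 (after [Dud78]).** *Suppose that a set of vectors with entries in $\{-1,0,1\}$ has at most $(C_0J/P)^P$ restrictions to every list of $J\ge P$ coordinates. Then for $0<\alpha\le1/2$ it has an $\alpha$-net of size at most $(C_1\alpha^{-1}\ln\alpha^{-1})^P$, where $C_1$ depends only on $C_0$.*

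*Proof.* Take a maximal subset whose members pairwise differ in more than an $\alpha$ fraction of the coordinates. It is an $\alpha$-net. Write its size as $e^{Pu}$, where we may assume $u\ge1$. Two members agree on $J=\lceil2Pu/\alpha\rceil$ independent random coordinates with probability at most $e^{-2Pu}$. So some list of $J$ coordinates distinguishes all members, and $e^u\le3C_0u/\alpha$. Since $u\le e^{u/2}$, this gives $u\le2\ln(3C_0/\alpha)$. Substituting back proves the bound. ∎

**Fact 16 (Symmetrization and Massart's lemma; see [SB14, Chapter 26]).** *Suppose that a class of $[0,1]$-valued functions has at most $W$ restrictions to any $M$ points. For $M$ independent samples, the largest deviation of an empirical mean from its expectation has expected value at most $2\sqrt{2\ln(2W)/M}$.*

### A.2 Measures

We normalize the total variation norm so that it equals the $L^1$ norm on densities.

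**Lemma 17.** *Let $\Omega\subseteq\mathbb R^D$ be open. Let $\Phi_n,\Phi\colon\Omega\to\mathbb R^j$ be $C^1$ maps such that $\Phi_n\to\Phi$ in $C^1$ on compact sets and the derivative of $\Phi$ has rank $j$ almost everywhere. If $q_n\to q$ in $L^1(\Omega)$, then the image of $q_n$ under $\Phi_n$ converges in total variation to the image of $q$ under $\Phi$. The limit has a density.*

*Proof.* Taking images does not increase total variation. So we may assume that $q_n=q$ is continuous and compactly supported in the open set where the rank is $j$. By a partition of unity, we may further assume that its support lies in a small ball. We choose the ball so that $\Phi$, extended by $D-j$ of the coordinate functions, has derivative close to a fixed invertible matrix on it.

The extended map is then a diffeomorphism on the ball, and so is the extension of $\Phi_n$ for large $n$. By the change of variables formula, the image densities under the extended maps converge pointwise. They are uniformly bounded and have uniformly bounded supports, so they converge in $L^1$. Projecting onto the first $j$ coordinates completes the proof. ∎

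**Fact 18 (Differentiation of measures; see [EG92, Chapter 1]).** *Let $\nu$ be a Radon measure on a Euclidean space, let $\theta$ be locally $\nu$-integrable, and let $\nu'$ be a Radon measure singular with respect to $\nu$. For $\nu$-almost every $a$, as $r\to0$, both $\int_{\mathcal B(a,r)}|\theta-\theta(a)|\,d\nu$ and $\nu'(\mathcal B(a,r))$ are $o(\nu(\mathcal B(a,r)))$.*

We apply this with $\nu=\mu_i$, and locally with $\nu$ equal to volume on an embedded $j$-dimensional manifold. In the latter case $\nu(\mathcal B(a,r))\sim\omega_jr^j$ at every point $a$ of the manifold.
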